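# How Many Random Starts Do General Nonparametric Classification Methods Need in Cognitive Diagnosis?

Claude

*Autonomous unpublished manuscript*

## Abstract

The general nonparametric classification (GNPC) method and its modified version have error guarantees that require no initial estimator. These guarantees concern global minimizers. In practice both methods are computed by alternating algorithms, started from the nonparametric classification (NPC) estimate or from a few random classifications. We determine how far the guarantees extend to these algorithms as the sample size $N$ and test length $J$ grow. The number of attributes $K$ is fixed, each attribute has a fixed share of well-separated single-attribute items, and each profile has a fixed share of subjects.

For the modified algorithm, any diverging number of random starts gives consistency up to the recoding of individual attributes. No fixed number does, and the worst-case number is doubly exponential in $K$. This lower bound assumes that $\log N=o(J)$ and that empty classes keep their parameters. For the original algorithm, the worst-case number is $e^{\Theta(N)}$: we construct a five-attribute model whose global minimizer is consistent, while each of $e^{cN}$ random starts misclassifies almost all subjects. In the same model, the DINA-based NPC start fails for both algorithms.

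## 1 Introduction

Cognitive diagnosis models (CDMs) describe a subject's item responses through a profile of binary latent attributes, such as the skills that a student has mastered. Nonparametric methods estimate these profiles by comparing observed responses with class centers. The NPC method uses fixed ideal responses as centers (Chiu and Douglas, 2013). The GNPC method estimates some coordinates of the centers from the data (Chiu et al., 2018), and the modified GNPC method estimates all of them (Ma et al., 2023).

The first consistency results for the GNPC methods assumed a consistent initial classification or a calibration sample (Chiu and Köhn, 2019; Ma et al., 2023). Cui, Liu and Xu (2023) removed this assumption by analyzing the global minimizer of the GNPC loss. For computation they recommend the existing alternating algorithms, started from the NPC estimate. They also report that the best of five random starts performs comparably in simulations, and read this as evidence that both algorithms are consistent without a good initial value.

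In this article, we ask whether their theorems can be strengthened to cover the output of the algorithms. We work under their assumptions, with the share of single-attribute items bounded away from zero. The answer differs sharply between the two methods.

1. **Modified algorithm.** One random start succeeds with probability bounded away from zero, so any diverging number of starts suffices (Theorem 1). No fixed number suffices, and the worst-case number is doubly exponential in $K$ (Theorem 2 and Corollary 1). The lower bound assumes $\log N=o(J)$ and that empty classes keep their parameters.
2. **Original algorithm.** Exponentially many starts in $N$ are necessary in the worst case, and exponentially many always suffice to find the global minimizer. The lower bound holds with five attributes, at most two attributes per item, and any treatment of empty classes (Theorem 3).
3. **NPC start.** In the model of Theorem 3, the DINA-based NPC start makes both algorithms inconsistent.

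The closest earlier results concern unrestricted mixtures with $M$ components. Awasthi et al. (2015) and Jin et al. (2016) construct examples in which Lloyd's algorithm and the EM algorithm, seeded at random data points, succeed with probability exponentially small in $M$. Theorem 2 is a counterpart for random classifications, under the Q-matrix and monotonicity restrictions of a CDM. Lu and Zhou (2016) show that a few random starts suffice for a symmetric two-component mixture. Theorem 1 gives such a guarantee for all $2^K$ profiles. Lederman et al. (2026) show that Lloyd's algorithm stays at its initial partition when noise is high. The failure in Theorem 3 has a different cause, since the signal is strong and the algorithm moves to a specific wrong answer. We control noise through its spectral norm, an idea taken from Kumar and Kannan (2010).

Section 2 describes the model and the algorithms, Section 3 states the results, and Section 4 discusses them. The proofs are in the Supplementary Material.

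## 2 Model Setup and Nonparametric Methods

Let $M=2^K$. Subject $i$ has true profile $\alpha_i^0\in\{0,1\}^K$, and $p_\alpha$ is the proportion of subjects with profile $\alpha$. Item $j$ has a known nonzero Q-matrix row $q_j\in\{0,1\}^K$. It is a *single-attribute item* if $q_j$ is a unit vector $e_k$. The responses $R_{i,j}$ are independent Bernoulli variables with means $\theta^0_{j,\alpha_i^0}$. True and fitted item parameters both satisfy

$$\alpha\circ q_j=\beta\circ q_j\ \Longrightarrow\ \theta_{j,\alpha}=\theta_{j,\beta},\tag{1}$$

where $\circ$ is the entrywise product. For $x,y\in\mathbb R^J$, write $\langle x,y\rangle=J^{-1}\sum_jx_jy_j$ and $\|x\|^2=\langle x,x\rangle$.

**Nonparametric estimators: NPC and GNPC.** For a classification $A=(\alpha_1,\dots,\alpha_N)$ and parameters $\Theta=(\theta_\beta)$ with $\theta_\beta\in[0,1]^J$, let

$$\ell(A,\Theta)=\frac1N\sum_{i=1}^N\|R_i-\theta_{\alpha_i}\|^2,\qquad \ell(A)=\min_\Theta\ell(A,\Theta).$$

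The modified GNPC method minimizes this loss under (1). The original method also imposes

$$\theta_{j,\beta}=0\ \text{ if }\beta\circ q_j=0,\qquad \theta_{j,\beta}=1\ \text{ if }\beta\circ q_j=q_j.\tag{2}$$

The NPC method assigns each subject to the nearest ideal response vector. The DINA ideal responses are $\prod_{k:q_{j,k}=1}\beta_k$, and the DINO ideal responses are $1-\prod_{k:q_{j,k}=1}(1-\beta_k)$.

**Algorithms and starting values.** Given a classification, the *local class* of $\beta$ for item $j$ consists of the subjects whose labels agree with $\beta$ on the attributes required by $j$. From a start $A^{(0)}$, both algorithms alternate two steps for $t=1,2,\dots$ (Chiu et al., 2018; Ma et al., 2023).

- *Parameter step.* Set $\theta^{(t)}_{j,\beta}$ to the mean response to item $j$ in the local class of $\beta$ under $A^{(t-1)}$. The original algorithm uses (2) wherever it applies.
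- *Classification step.* Form $A^{(t)}$ by giving each subject a label $\beta$ that minimizes $\|R_i-\theta^{(t)}_\beta\|^2$, with ties broken arbitrarily.

By default, an empty local class keeps its previous parameter, initially $1/2$. However empty classes are treated, $\ell(A^{(t)})$ is nonincreasing. A run may stop at any $t\ge1$.

A *random start* gives the subjects independent uniform labels. The *best-of-$m$ output* has the smallest loss among the outputs of $m$ independent random starts.

**Measures of error.** Let $\mathrm{err}(A)$ be the proportion of misclassified subjects. As in Ma et al. (2023), the parameter step uses class means with no order restriction. The modified loss is therefore unchanged when an attribute is recoded as $1-\alpha_k$. We let $\mathrm{err}_\pm(A)$ be the smallest error over these $M$ recodings, and $\mathrm{err}_*(A)$ the smallest error over all $M!$ permutations of the labels. Thus $\mathrm{err}_*\le\mathrm{err}_\pm\le\mathrm{err}$.

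## 3 Main Results

Throughout, $K$ is fixed and $N,J\to\infty$. The following assumptions are those of Cui et al. (2023).

**Assumption 1.** For some $\delta>0$, $(\theta^0_{j,\alpha}-\theta^0_{j,\beta})^2\ge\delta$ whenever $\alpha\circ q_j\ne\beta\circ q_j$.

**Assumption 2.** Each attribute has at least $\delta_JJ$ single-attribute items, and $\min_\alpha p_\alpha\ge\epsilon$ for some $\epsilon>0$.

**Assumption 3.** For every item, $\theta^0_{j,\mathbf 0}<1/2<\theta^0_{j,\mathbf 1}$.

When $\sqrt J=O(N^{1-c})$, Cui et al. bound the error of the modified minimizer, with an order restriction fixing the coding, by $o_p\{(\log J)^{\tilde\epsilon}/(\delta_J\sqrt J)\}$. Their bound for the original minimizer has the extra term $4\lambda_{N,J}^2/\delta_J$, where $\lambda_{N,J}^2$ is the mean squared violation of (2) by the true parameters.

We call a model *regular* if it satisfies Assumptions 1–3, each $\theta^0_{j,\alpha}$ is nondecreasing in $\alpha$, and $\delta_J\ge d$ for a constant $d>0$.

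### 3.1 Results for the Modified GNPC Algorithm

We begin with the upper bound against which the lower bounds are measured.

**Theorem 1 (A diverging number of starts suffices).** *Suppose that Assumption 2 holds with $\delta_J\ge d>0$ and that Assumption 1 holds for the single-attribute items. Put*

$$\pi_0=\tfrac14\exp\{-144/(d^2\delta^2\epsilon^5)\}.$$

*There is a constant $C=C(K,d,\delta,\epsilon)$ such that the best-of-$m$ output $\widehat A$ of the modified algorithm satisfies*

$$\mathbb P\Big\{\mathrm{err}_\pm(\widehat A)\le C\Big(\frac1N+\frac1J\Big)\Big\}\ge1-(1-\pi_0)^m-o(1),$$

*uniformly in $m$. This holds for any relative growth of $N$ and $J$ and any treatment of empty local classes.*

Under the scaling of Cui et al., $1/N+1/J=o(J^{-1/2})$. Their rate is therefore attained by the algorithm itself when $m\to\infty$, however slowly. The proof uses the chance association, of order $N^{-1/2}$, between a random start and the true profiles. For every Q-matrix allowed by the theorem, some pattern of association sends the algorithm almost to the truth in one iteration.

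The next theorem shows that this favorable event can be very rare.

**Theorem 2 (No fixed number of starts suffices).** *Let $K\ge2$ and $L=\lfloor\frac12\binom K{\lfloor K/2\rfloor}\rfloor$. There is a regular model with $\epsilon,\delta,d\ge2^{-38K}$ that has the following properties. Suppose that $\log N=o(J)$ and that empty local classes keep their parameters. Run the modified algorithm from a fixed number $m$ of random starts.*

*(a) For $1\le s\le L$, let*

$$\pi_s=M\binom L{s-1}\Big(\frac2{M^2}\Big)^{L-s+1}\le\frac12 .$$

*With probability at least $(1-\pi_s)^m-o(1)$, every iterate of every run has $\mathrm{err}_\pm\ge s/(3L)$.*

*(b) There is an absolute constant $c>0$ such that, for all sufficiently large $K$, with probability at least $(1-e^{-c2^K/K})^m-o(1)$, every iterate of every run has $\mathrm{err}_*\ge1/(3L)$.*

Part (a) rules out consistency with a fixed number of starts even for $K=2$. For $K=5$ it gives $\pi_1=2^{-40}$. In that model, about $5\times10^{11}$ starts are necessary for an even chance of an error below $1/15$. Part (b) shows that relabeling the output does not remove the doubly exponential cost.

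**Corollary 1.** *Consider regular models with $\epsilon,\delta,d\ge2^{-38K}$ and $\log N=o(J)$, with empty local classes keeping their parameters. Let $m(K)$ be the least $m$ for which the best-of-$m$ modified output satisfies $\liminf\mathbb P(\mathrm{err}_\pm<1/6)\ge1/2$ in all these models. There are absolute constants $c,C>0$ such that, for large $K$,*

$$\exp(c\sqrt K\,2^K)\le m(K)\le\exp(2^{CK}).$$

Cui et al. allow $\delta_J\to0$ for the global minimizer. Theorem 1 cannot be extended in that way.

**Example 1.** Let $K=2$, $p_\alpha\to1/4$ and $\log N=o(J)$. Each attribute has a share $\delta_J\to0$ of single-attribute items, with success probabilities $1/4$ and $3/4$. The other items require both attributes and have success probabilities $0.1,0.2,0.8,0.9$ for the profiles $00,01,10,11$. Under the default treatment of empty classes, a random start leads with probability tending to one to a fixed point with $\mathrm{err}_*=1/2+o(1)$. Hence some diverging number of starts also fails, however slowly $\delta_J$ decreases.

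### 3.2 Results for the Original GNPC Algorithm and the NPC Start

Constraint (2) changes the effect of a random start. The free parameters begin near the item means, while the others equal zero or one. These fixed differences overwhelm the $N^{-1/2}$ fluctuations used in Theorem 1, so almost all random starts can lead to the same answer.

**Example 2.** Let $K=2$ and $p_\alpha=1/4$, and let the responses equal the DINA ideal responses. Each attribute has a share $d<1/18$ of single-attribute items, and the other items require both attributes. After a random start, the free parameters are near $1/4$. A subject with profile $10$ has squared distance about $(1-2d)/16$ from label $10$, and $d$ from label $00$. The profiles $00$, $10$ and $01$ therefore merge. If empty classes keep their parameters, half of the subjects remain misclassified, although the data contain no noise.

That example depends on the treatment of empty classes. The following construction does not, and it also defeats the NPC start.

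**Theorem 3 (Exponentially many starts in the sample size).** *For every $\eta>0$ there are a constant $c>0$ and a regular model with $K=5$, at most two attributes per item, and $\lambda_{N,J}=0$, such that the following hold for any relative growth of $N$ and $J$ and any treatment of empty local classes.*

*(a) The global minimizer of the original loss has $\mathrm{err}=O_p(1/N+1/J)$, and that of the modified loss has $\mathrm{err}_\pm=O_p(1/N+1/J)$.*

*(b) Run the original algorithm from $\lfloor e^{cN}\rfloor$ random starts. With probability tending to one, every iterate $t\ge1$ of every run satisfies*

$$\mathrm{err}\ge1-\eta\quad\text{and}\quad\mathrm{err}_*\ge\tfrac14-\eta.\tag{3}$$

*(c) With probability tending to one, (3) also holds for every iterate of either algorithm from the DINA-based NPC start.*

*Conversely, in every model, the best of $N2^{KN}$ random starts is a global minimizer with probability at least $1-e^{-N}$.*

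The worst-case number of starts for the original algorithm is thus $e^{\Theta(N)}$, which is the exponential order of exhaustive search. Because $\lambda_{N,J}=0$, the failure is unrelated to the extra term in the bound of Cui et al.

Degenerate probabilities are not essential. The proof of (b) and (c) also covers regular models with all item parameters in $(0,1)$. Replacing $R$ by $1-R$ and $\alpha$ by $\mathbf 1-\alpha$ gives the same theorem for the DINO-based NPC start.

## 4 Discussion

The guarantees for the GNPC minimizers do not transfer to the algorithms as they are usually started. For the modified algorithm they are recovered with a diverging number of random starts, at a cost that can be doubly exponential in $K$. For the original algorithm, no subexponential number of random starts recovers them in general.

The obstacle is the choice of start, and a simple alternative exists in regular models. Declare attribute $k$ present when a subject's score on its single-attribute items exceeds the sample mean of that score. This is a version of the sum-score idea of Chiu et al. (2009). The centered mean score has a signal of the correct sign and of size at least $\sqrt\delta\,\epsilon M/2$, so (A.1) below shows that this start has error $O_p(1/N+1/J)$. By Lemma 1, one run from it is consistent up to recoding for the modified algorithm. It is also consistent for the original algorithm when $\lambda_{N,J}=0$.

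Our lower bounds are worst-case statements. Their models have very unequal class proportions and small constants, and they do not contradict the simulations of Cui et al. We have not matched the inner exponents in Corollary 1, nor analyzed algorithms that enforce order restrictions in the parameter step.

## References

Awasthi, P., Bandeira, A. S., Charikar, M., Krishnaswamy, R., Villar, S., and Ward, R. (2015). Relax, no need to round: Integrality of clustering formulations. arXiv:1408.4045.

Chiu, C.-Y. and Douglas, J. (2013). A nonparametric approach to cognitive diagnosis by proximity to ideal response patterns. *Journal of Classification*, 30, 225–250.

Chiu, C.-Y., Douglas, J., and Li, X. (2009). Cluster analysis for cognitive diagnosis: Theory and applications. *Psychometrika*, 74, 633–665.

Chiu, C.-Y. and Köhn, H.-F. (2019). Consistency theory for the general nonparametric classification method. *Psychometrika*, 84, 830–845.

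Chiu, C.-Y., Sun, Y., and Bian, Y. (2018). Cognitive diagnosis for small educational programs: The general nonparametric classification method. *Psychometrika*, 83, 355–375.

Cui, C., Liu, Y., and Xu, G. (2023). Consistency theory of general nonparametric classification methods in cognitive diagnosis. arXiv:2312.11437.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. arXiv:1609.00978.

Kumar, A. and Kannan, R. (2010). Clustering with spectral norm and the k-means algorithm. arXiv:1004.1823.

Lederman, R. R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A., and Bendory, T. (2026). The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

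Ma, C., de la Torre, J., and Xu, G. (2023). Bridging parametric and nonparametric methods in cognitive diagnosis. *Psychometrika*, 88, 51–75.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

---

# Supplementary Material

Section A collects notation and two lemmas. Sections B, C and D prove Theorems 1, 2 and 3. Inequalities between constants and quantities depending on $(N,J)$ are asserted for all sufficiently large $N$ and $J$.

## A Preliminaries

Write $P_i=\theta^0_{\alpha_i^0}$ and $E_i=R_i-P_i$. Bars denote averages over all subjects, or over a set $S$ when subscripted. Put $K_j=\sum_kq_{j,k}$ and $g(\alpha)=\theta^0_\alpha-\bar P$, with coordinates $g_j(\alpha)$.

An $N\times J$ matrix with independent centered entries in $[-1,1]$ has operator norm at most $C(\sqrt N+\sqrt J+u)$ with probability at least $1-2e^{-u^2}$, where $C$ is absolute (Vershynin, 2018, Theorem 4.4.5). Hence, for $\nu=C_0(N^{-1/2}+J^{-1/2})$ with a suitable absolute $C_0$, the event

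$$\mathcal E=\{\|E\|_{\rm op}\le\nu\sqrt{NJ}\}$$

has probability tending to one. On $\mathcal E$, simultaneously for all $x\in\mathbb R^J$ and $c\in\mathbb R^N$,

$$\frac1N\sum_i\langle E_i,x\rangle^2\le\nu^2\|x\|^2,\qquad\Big\|\frac1N\sum_ic_iE_i\Big\|^2\le\frac{\nu^2}N\sum_ic_i^2.\tag{A.1}$$

The first lemma converts a small loss into a small error. Its second half follows the single-attribute argument of Cui et al. (2023).

**Lemma 1.** *Assume the conditions of Theorem 1 and the event $\mathcal E$. Suppose that $\ell(A)\le\ell(A',\Theta^0)$, where $\mathrm{err}(A')\le\eta=o(1)$. For the modified loss, $\mathrm{err}_\pm(A)=O(\eta+\nu^2)$. For the original loss with $\lambda_{N,J}=0$, $\mathrm{err}(A)=O(\eta+\nu^2)$.*

**Proof.** Let $\ell_0=N^{-1}\sum_i\|E_i\|^2$ and $\Delta(A,\Theta)=N^{-1}\sum_i\|P_i-\theta_{\alpha_i}\|^2$. The matrix with rows $P_i-\theta_{\alpha_i}$ has rank at most $2M$. Therefore

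$$|\ell(A,\Theta)-\ell_0-\Delta|\le2\nu\sqrt{2M\Delta}\le\Delta/2+4M\nu^2 .$$

Since $\Delta(A',\Theta^0)\le\eta$, the parameters attaining $\ell(A)$ satisfy $\Delta\le3\eta+16M\nu^2$.

Fix $k$, and let $N_{ab}$ count the subjects whose $k$th attribute is $a$ and is classified as $b$. A single-attribute item for $k$ has one fitted value for each $b$. Its squared error over that group is at least

$$\delta\,\frac{N_{0b}N_{1b}}{N_{0b}+N_{1b}}\ge\frac\delta2\min(N_{0b},N_{1b}),$$

with an empty group contributing zero. Summing over $b$ and over these items gives

$$\Delta\ge\frac{d\delta}{2N}\min\{N_{00}+N_{01},\ N_{10}+N_{11},\ N_{01}+N_{10},\ N_{00}+N_{11}\}.$$

The first two entries are at least $\epsilon N$, and $\Delta=o(1)$. So one of the last two attains the minimum, which gives $\mathrm{err}_\pm(A)\le2K\Delta/(d\delta)$.

For the original loss with $\lambda_{N,J}=0$, each misclassified subject contributes at least $d/N$ to $\Delta$ through the single-attribute items. $\square$

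For a random start, let $N_{\alpha,\beta}$ count the subjects with profile $\alpha$ and initial label $\beta$. Define

$$W_{\alpha,\beta}=\sqrt{M/N}\,\big(N_{\alpha,\beta}-Np_\alpha/M\big).$$

If the proportions converge, the multinomial central limit theorem gives

$$(W_{\alpha,\beta})\Rightarrow\Big(\sqrt{\lim p_\alpha}\,\big(\xi_{\alpha,\beta}-M^{-1}\textstyle\sum_{\beta'}\xi_{\alpha,\beta'}\big)\Big),\tag{A.2}$$

where the $\xi_{\alpha,\beta}$ are independent standard normal variables. Let $U_{j,\beta}$ be the average of $\sum_\alpha W_{\alpha,\beta'}g_j(\alpha)$ over the labels $\beta'$ with $\beta'\circ q_j=\beta\circ q_j$.

**Lemma 2.** *Let $\log N=o(J)$ and run the modified algorithm from a random start. Then $\max_\beta\|\theta^{(1)}_\beta-\bar P\|=o_p(1)$. Moreover, the label of subject $i$ in $A^{(1)}$ maximizes $\langle g(\alpha_i^0),U_\beta\rangle+r_{i,\beta}$, where $\max_{i,\beta}|r_{i,\beta}|=o_p(1)$.*

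**Proof.** Write $\theta^{(1)}_\beta-\bar P=y_\beta+z_\beta$, where $y_{j,\beta}$ and $z_{j,\beta}$ are the averages of $g_j(\alpha_i^0)$ and $E_{i,j}$ over the initial local class. Uniformly in $j$ and $\beta$, that class has size $(1+o_p(1))2^{-K_j}N$. Since $\sum_\alpha p_\alpha g_j(\alpha)=0$ and $W=O_p(1)$, we have, again uniformly,

$$\sqrt{N/M}\,y_{j,\beta}=U_{j,\beta}+o_p(1).$$

Condition on a start whose local classes all have at least $N/(2M)$ members. Then $\mathbb E\|z_\beta\|^2\le2M/N$, so $\|y_\beta+z_\beta\|^2=O_p(1/N)$. Subject $i$ maximizes

$$\langle g(\alpha_i^0)+E_i,\ y_\beta+z_\beta\rangle-\tfrac12\|y_\beta+z_\beta\|^2 .$$

In $\langle E_i,z_\beta\rangle$, the terms containing $E_{i,j}^2$ total at most $2M/N$. Given $E_i$, the other terms are independent, centered, and bounded by $2M/(NJ)$. Hoeffding's inequality and a union bound give

$$\max_{i,\beta}|\langle E_i,z_\beta\rangle|=O_p\big(1/N+\sqrt{\log N/(NJ)}\big)=o_p(N^{-1/2}).$$

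Hoeffding's inequality gives the same uniform bound for $\langle E_i,y_\beta\rangle$ and $\langle g(\alpha),z_\beta\rangle$. Multiplying the criterion by $\sqrt{N/M}$ proves the claim. $\square$

## B Proof of Theorem 1

### B.1 Outline of the proof

Step 1 constructs a favorable pattern of association between initial labels and true profiles. Step 2 shows that a start tilted toward this pattern almost reaches the truth in one iteration. Step 3 removes the tilt by the standard second-moment change of measure.

### B.2 Details

Fix data in $\mathcal E$, so that only the start is random. For functions on $\{0,1\}^K$, write $(f,h)_p=\sum_\alpha p_\alpha f(\alpha)h(\alpha)$ and $|f|_p^2=(f,f)_p$. Put $\sigma_k(\beta)=2\beta_k-1$.

**Step 1.** Define the positive semidefinite operators

$$G_kf=\frac1J\sum_{j:q_{j,k}=1}(g_j,f)_p\,g_j .$$

Let $\phi_k(\alpha)=\alpha_k-\sum_{\alpha'}p_{\alpha'}\alpha'_k$, so that $\sigma_k(\alpha)\phi_k(\alpha)\ge\epsilon M/2$. For a single-attribute item of attribute $k$, $g_j$ is a multiple of $\phi_k$ with squared coefficient at least $\delta$. With $a=d\delta$, it follows that

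$$(f,G_kf)_p\ge a(\phi_k,f)_p^2\quad\text{for all }f.$$

Set $\omega=a\epsilon^3M^2/4$, $f_k=(G_k+\omega I)^{-1}\phi_k$ and $x=(\phi_k,f_k)_p$. Then $x\ge ax^2+\omega|f_k|_p^2$, and so $\omega|f_k|_p^2\le1/(4a)$. Consequently

$$\max_\alpha|G_kf_k-\phi_k|(\alpha)\le\epsilon^{-1/2}\omega|f_k|_p\le\epsilon M/4 .$$

The functions $h_k=24f_k/\epsilon$ therefore satisfy

$$\sigma_k(\alpha)(G_kh_k)(\alpha)\ge6M\ \text{ for all }\alpha,\qquad\sum_k|h_k|_p^2\le\frac{576K}{a^2\epsilon^5M^2}\le\frac{144}{a^2\epsilon^5}.\tag{B.1}$$

In particular, they are bounded uniformly in $N$ and $J$.

**Step 2.** Let $\mathbb Q$ be the law under which the coordinates of the initial labels are independent and

$$\mathbb Q(\alpha^{(0)}_{i,k}=1)=\tfrac12\{1+N^{-1/2}h_k(\alpha_i^0)\}.$$

Let $I_{i,j}(\beta)$ indicate that subject $i$ belongs to the initial local class of $\beta$ for item $j$, and let $n_{j,\beta}$ be the size of that class. With $X_i=R_i-\bar R$, define

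$$v_{j,\beta}=\frac{2^{K_j}}{\sqrt N}\sum_iI_{i,j}(\beta)X_{i,j},\qquad u_{j,\beta}=\sqrt N(\theta^{(1)}_{j,\beta}-\bar R_j)=\frac{N}{2^{K_j}n_{j,\beta}}\,v_{j,\beta}.$$

The last identity holds whenever $n_{j,\beta}>0$. We have

$$2^{K_j}\mathbb E_{\mathbb Q}I_{i,j}(\beta)=\prod_{k:q_{j,k}=1}\{1+N^{-1/2}\sigma_k(\beta)h_k(\alpha_i^0)\}.$$

Expand this product and use $\sum_iX_i=0$, $X_i=g(\alpha_i^0)+E_i-\bar E$ and (A.1). The result is

$$\|\mathbb E_{\mathbb Q}v_\beta-w_\beta\|=o(1),\qquad w_{j,\beta}=\sum_{k:q_{j,k}=1}\sigma_k(\beta)(g_j,h_k)_p .$$

Also $\mathrm{Var}_{\mathbb Q}(v_{j,\beta})\le2M$. By Markov's inequality, $\sum_\beta\|v_\beta-\mathbb E_{\mathbb Q}v_\beta\|^2\le9M^2$ with probability at least $7/9$. The ratios $N/(2^{K_j}n_{j,\beta})$ tend to one uniformly in probability, because there are only finitely many distinct local classes. Since $\|w_\beta\|=O(1)$, the event

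$$\mathcal S=\{\max_\beta\|u_\beta-w_\beta\|\le4M\}$$

has $\mathbb Q(\mathcal S)\ge1/2$.

In the first classification step, subject $i$ maximizes $\langle X_i,u_\beta\rangle-\|u_\beta\|^2/(2\sqrt N)$. On $\mathcal S$, (A.1) shows that all but $O(\nu^2N)$ subjects have $\max_\beta|\langle E_i,u_\beta\rangle|\le1/2$. It also gives $\|\bar E\|\le\nu$. For these subjects the criterion is within $5M$ of

$$\langle g(\alpha_i^0),w_\beta\rangle=\sum_k\sigma_k(\beta)(G_kh_k)(\alpha_i^0).$$

By (B.1), this expression is larger at $\beta=\alpha_i^0$ than at any other label by at least $12M$. Thus $\mathrm{err}(A^{(1)})=O(\nu^2)$ on $\mathcal S$.

**Step 3.** Let $\mathbb P_0$ be the uniform law of the start. By (B.1),

$$\mathbb E_{\mathbb P_0}\Big(\frac{d\mathbb Q}{d\mathbb P_0}\Big)^2=\prod_{i,k}\Big(1+\frac{h_k(\alpha_i^0)^2}N\Big)\le\exp\Big(\frac{144}{a^2\epsilon^5}\Big).$$

The Cauchy–Schwarz inequality now gives $\mathbb P_0(\mathcal S)\ge\pi_0$. Given the data, at least one of $m$ starts lies in $\mathcal S$ with probability at least $1-(1-\pi_0)^m$. If $A^{(1)}$ is the first iterate of such a run, then

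$$\ell(\widehat A)\le\ell(A^{(1)})\le\ell(A^{(1)},\Theta^0).$$

Lemma 1 completes the proof. $\square$

## C Proofs of Theorem 2, Corollary 1 and Example 1

### C.1 Outline of the proof

Step 1 places almost all subjects in $L$ pairs of profiles that lie in orthogonal directions from the overall mean. Step 2 identifies the labels that these pairs receive in the first iteration. Step 3 shows that these labels never change. Step 4 bounds the probability that they are correct.

### C.2 Proof of Theorem 2

**Step 1.** Put $\kappa=M^{-18}$ and $\gamma=1/(8K)$, and note that $L\le M/4$. Choose $2L$ distinct profiles $\alpha_r^\pm$, $1\le r\le L$, each with $\lfloor K/2\rfloor$ ones. Call them *principal*. The principal classes have exactly equal sizes, and every other class has limiting proportion $\kappa^2$. The limiting proportion $p$ of a principal class then exceeds $1/(3L)$.

Let $x_r(\alpha_r^\pm)=\pm1$, and let $x_r=0$ at all other profiles. Define

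$$\mu(\alpha)=\frac12+2\gamma\Big(\sum_k\alpha_k-\lfloor K/2\rfloor\Big)+\kappa\sum_k2^{-k}\alpha_k .$$

Take $2L$ groups of items, indexed by $(r,\pm)$, each of size $\lfloor(1-K\kappa)J/(2L)\rfloor$. These *full items* require all attributes, and group $(r,\pm)$ has success probability $\mu(\alpha)\pm\gamma x_r(\alpha)$. Divide the remaining items as evenly as possible among the $K$ single-attribute types, with success probabilities $1/4$ and $3/4$.

All probabilities lie in $(0,1)$, and Assumption 3 holds. Adding an attribute raises $\mu$ by at least $2\gamma$ and changes $x_r$ by at most one, so the model is monotone. On a full item, distinct profiles have probabilities that differ by at least $\min(\kappa/M,\gamma-\kappa)=\kappa/M$. The model is therefore regular, with $\delta=M^{-38}$, $\epsilon=\kappa^2/2$ and $d=\kappa/2$.

Let $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ retain only the full items, still with normalization $1/J$. Let $f_r$ equal $\pm1$ on group $(r,\pm)$ and zero elsewhere. On the full items,

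$$\theta^0_\alpha=\mu(\alpha)\mathbf 1+\gamma\sum_rx_r(\alpha)f_r,\tag{C.1}$$

and $\mathbf 1,f_1,\dots,f_L$ are orthogonal. The quantity $\rho=\gamma^2\|f_r\|_*^2$ tends to $\gamma^2(1-K\kappa)/L$, so $\rho\ge M^{-5}$. The single-attribute items form a share of at most $2K\kappa$.

**Step 2.** Consider one run, and suppose that $\max|W_{\alpha,\beta}|\le3M$. Put $V_{r,\beta}=W_{\alpha_r^+,\beta}-W_{\alpha_r^-,\beta}$. Each $x_r$ has mean zero over the subjects, and $\mu(\alpha_r^\pm)$ is within $2\kappa$ of the mean of $\mu$. Hence (C.1) gives

$$|\langle g(\alpha_r^\pm),U_\beta\rangle\mp\rho V_{r,\beta}|\le(2\kappa+2K\kappa)\,M\max|W_{\alpha,\beta}|\le6M^{-15}.$$

Call $r$ *decided* if the $M$ numbers $V_{r,\beta}$ differ pairwise by more than $M^{-7}$. Let $\beta_r^+$ and $\beta_r^-$ be their maximizer and minimizer.

Since $\rho M^{-7}\ge M^{-12}>12M^{-15}$, Lemma 2 has the following consequence outside an event of probability $o(1)$. For every decided $r$, all subjects with profile $\alpha_r^\pm$ receive label $\beta_r^\pm$ in $A^{(1)}$.

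**Step 3.** Because $\log N=o(J)$, Hoeffding's inequality shows that, with probability tending to one,

$$|\langle E_i,E_{i'}\rangle_*|\le\kappa\quad\text{and}\quad|\langle E_i,\theta^0_\alpha\rangle_*|\le\kappa\qquad\text{for all }i\ne i'\text{ and all }\alpha.$$

On this event, expanding the square shows that, for every nonempty set $S$ of subjects,

$$\|R_i-\bar R_S\|_*^2-\|E_i\|_*^2\ \begin{cases}\ge\|P_i-\bar P_S\|_*^2-10\kappa,&i\notin S,\\[2pt] \le\|P_i-\bar P_S\|_*^2+11\kappa+1/|S|,&i\in S.\end{cases}\tag{C.2}$$

Fix a decided $r$, and suppose that the classes $\alpha_r^\pm$ hold the labels $\beta_r^\pm$ at times $1,\dots,t$. Let subject $i$ have profile $\alpha_r^+$. The argument for $\alpha_r^-$ is symmetric.

*The current label.* Let $S$ be the set of subjects with label $\beta_r^+$ at time $t$. It contains the whole class $\alpha_r^+$ and no member of $\alpha_r^-$. Let $w\ge1/(3L)$ be the fraction of $S$ formed by class $\alpha_r^+$, and let $\bar x_{r'}$ be the mean of $x_{r'}$ over $S$.

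The principal classes have equal sizes, so $\bar x_r=w$, $\max_{r'}|\bar x_{r'}|\le w$ and $\sum_{r'}|\bar x_{r'}|\le1$. Therefore

$$(1-\bar x_r)^2+\sum_{r'\ne r}\bar x_{r'}^2\le1-2w+w=1-w .$$

Nonprincipal subjects form at most a fraction $6LM\kappa^2\le\kappa$ of $S$. The mean of $\mu$ over $S$ is thus within $2\kappa$ of $\mu(\alpha_r^+)$. By (C.1),

$$\|P_i-\bar P_S\|_*^2\le\rho\{1-1/(3L)\}+4\kappa^2 .$$

*Any other label $\beta$.* Empty classes keep their parameters. So, on the full items, $\theta_\beta^{(t+1)}$ is either $\theta^{(1)}_\beta$ or a mean $\bar R_{S'}$, where $S'$ held label $\beta$ at some time in $\{1,\dots,t\}$.

In the second case, $S'$ contains no member of class $\alpha_r^+$. The mean of $x_r$ over $S'$ is then nonpositive, and $\|P_i-\bar P_{S'}\|_*^2\ge\rho$. In the first case, $\theta_\beta^{(1)}$ is within $o_p(1)$ of $\bar P$ by Lemma 2, and $\|P_i-\bar P\|_*^2\ge\rho$. In both cases,

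$$\|R_i-\theta^{(t+1)}_\beta\|_*^2-\|E_i\|_*^2\ge\rho-10\kappa .$$

Combine these bounds with (C.2), allowing $2K\kappa$ for the single-attribute items. The current label is better than every other label by at least

$$\rho/(3L)-(22+2K)\kappa-o(1)\ge M^{-6}-(22+2K)M^{-18}-o(1)>0 .$$

By induction, every decided pair keeps its labels at all times.

**Step 4.** The relevant events depend only on $W$ and have boundaries of probability zero under the limit (A.2). We may therefore compute their limiting probabilities in that Gaussian model.

There, $V_{r,\beta}=\sqrt{2p}\,(Z_{r,\beta}-M^{-1}\sum_{\beta'}Z_{r,\beta'})$ with independent standard normal $Z_{r,\beta}$. Different values of $r$ are independent. Each $(\beta_r^+,\beta_r^-)$ is a uniform ordered pair of distinct labels. It is independent of whether $r$ is decided, because ranks are independent of order statistics.

Each difference $V_{r,\beta}-V_{r,\beta'}$ has standard deviation at least $1/M$. Thus

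$$\mathbb P(r\text{ is undecided})\le M^2\cdot M\cdot M^{-7}=M^{-4},\qquad\mathbb P(\max|W_{\alpha,\beta}|>3M)\le2M^2e^{-M^2/2}.$$

For (a), fix a recoding of the attributes. Call $r$ *spared* if it is undecided, or if both $\beta_r^+$ and $\beta_r^-$ are correct under that recoding. This has probability at most

$$\frac1{M(M-1)}+M^{-4}\le1.4M^{-2}.$$

Each index that is not spared contributes at least $1/(3L)$ to the error of every iterate $t\ge1$. An error below $s/(3L)$ therefore requires at least $u=L-s+1$ spared indices. A union bound over recodings bounds the limiting probability of such an error by

$$M\binom Lu(1.4M^{-2})^u+2M^2e^{-M^2/2}\le\pi_s .$$

The last inequality uses $2M^2e^{-M^2/2}\le0.6M^{1-2L}$, which holds because $M\ge4$ and $2L\le M/2$. Also $\pi_s\le M(2L/M^2)^u\le1/2$.

For (b), the probability that at least $L/2$ indices are undecided is at most $2^LM^{-2L}$. Otherwise at least $L'=\lceil L/2\rceil$ indices are decided, and their labels $\beta_r^+$ are conditionally independent and uniform. They are all distinct with probability at most $\exp\{-L'(L'-1)/(2M)\}$. If two coincide, two principal classes share a label at all times, so $\mathrm{err}_*\ge1/(3L)$.

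Since $L\asymp2^K/\sqrt K$, these two probabilities and $2M^2e^{-M^2/2}$ sum to at most $e^{-c2^K/K}$ for large $K$.

Finally, the matrices $W$ of different runs are independent, and the $o(1)$ exceptional events can be combined over a fixed number of runs. This gives the $m$th powers in (a) and (b). $\square$

### C.3 Proof of Corollary 1

Take $s=\lceil L/2\rceil$ in Theorem 2(a). Then $s/(3L)\ge1/6$ and $\pi_s\le M(8/M^2)^{L/2}$. The requirement $(1-\pi_s)^m\le1/2$ forces $m\ge1/(2\pi_s)$, which gives the lower bound.

By Theorem 1, $m=\lceil1/\pi_0\rceil$ suffices, and $1/\pi_0\le4\exp(144\cdot2^{342K})$. $\square$

### C.4 Proof of Example 1

Let $b(\alpha)$ equal $-0.4,-0.3,0.3,0.4$ at $00,01,10,11$, and let $V_\beta=\sum_\alpha W_{\alpha,\beta}b(\alpha)$. Since $\delta_J\to0$, the criterion in Lemma 2 is $b(\alpha_i^0)V_\beta+o_p(1)$. The limit of $V$ almost surely has distinct entries. With probability tending to one, all subjects with $\alpha_1=1$ therefore take the maximizing label, and all others take the minimizing label.

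The next four parameter vectors are within $o_p(1)$, in norm, of the constant vectors with entries $0.85$, $0.15$, $0.5$ and $0.5$. Since $\max_i|\langle E_i,\mathbf 1\rangle|=o_p(1)$, no subject moves, and this classification is a fixed point.

The probability of any other outcome is $o(1)$. A union bound extends the conclusion to all $m$ runs when $m$ diverges slowly enough. $\square$

## D Proof of Theorem 3

### D.1 Outline of the proof

Step 1 builds a test with four tiers of items, so that the classification step minimizes four costs in lexicographic order. Step 2 defines a set of wrong classifications that neither algorithm can leave. Steps 3 and 4 show that the random and NPC starts enter this set. Step 5 collects the conclusions.

### D.2 Details

**Step 1.** Fix a small $\tau>0$. Constants in $O(\cdot)$ terms involving $\tau$ are absolute. Up to rounding, the item groups have the following relative sizes.

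| Tier | Required attributes | Relative size | Nominal success probability |
|---|---|---|---|
| 1 | 1, 2 | $1$ | $\alpha_1(1+\alpha_2)/2$ |
| 1 | 1, 2 | $1$ | $\alpha_2(1+\alpha_1)/2$ |
| 2 | 1, 3 | $\tau$ | $\alpha_3$ |
| 2 | 2, 4 | $\tau$ | $\alpha_4$ |
| 3 | 1, 5 | $\tau^2$ | $\alpha_1$ |
| 4 | $k$, for each $k=1,\dots,5$ | $\tau^3$ | $\alpha_k$ |

The true probability is $(1-\tau^4)$ times the nominal value, plus $\tau^4\psi$. Here $\psi=(\alpha_k+2\alpha_l)/3$ for an item requiring attributes $k<l$, and $\psi=\alpha_k$ for a single-attribute item.

The four profiles $0110*$ and $1001*$, where $*$ is either value, each have proportion within $\tau^4$ of $1/4$. All other profiles have positive limiting proportions.

This model is regular and has $\lambda_{N,J}=0$, so Lemma 1 with $A'=A^0$ proves (a). Below we use only that the item parameters are within $\tau^4$ of the table. Replacing $\psi$ by $(1+3\psi)/5$ thus gives the version with all parameters in $(0,1)$.

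Work on $\mathcal E$. For any parameter matrix with entries in $[0,1]$, (A.1) shows that all but at most $M\nu^2\tau^{-8}N=o(N)$ subjects satisfy $\max_\beta|\langle E_i,\theta_\beta\rangle|\le\tau^4$. Call these subjects *typical* for that matrix.

For a typical subject with profile $\alpha$, the classification step minimizes a criterion of the form

$$C_1(\beta)+\tau C_2(\beta)+\tau^2C_3(\beta)+\tau^3C_4(\beta)+O(\tau^4).\tag{D.1}$$

Here $C_h$ sums, over the groups in tier $h$, the mean squared difference between the nominal probability for $\alpha$ and the fitted value for $\beta$. Changing $\theta_\beta$ by $O(\tau^4)$ in norm affects only the last term.

All fitted values specified below are, to this accuracy, multiples of $1/4$. The corresponding costs are multiples of $1/16$, and all costs are bounded. For small $\tau$, the specified costs in (D.1) are therefore minimized lexicographically.

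**Step 2.** Call a classification *trapped* if, after discarding at most $M\nu^2\tau^{-8}N$ subjects, the profiles $\alpha$ and labels $\beta$ of the remaining subjects satisfy:

- **(T1)** $\beta_3=\alpha_3$ and $\beta_4=\alpha_4$.
- **(T2)** If $\beta_1=\beta_2$, then $\alpha_1=\alpha_2=\beta_1$.
- **(T3)** If $\beta_1=1$, then $\beta_5=\alpha_1$.
- **(T4)** Profiles $0110*$ have $(\beta_1,\beta_2)=(1,0)$, and profiles $1001*$ have $(\beta_1,\beta_2)=(0,1)$.
- **(T5)** Each of $0000,1100,0111,1011,1111$ begins the labels of at least $\epsilon N/2$ subjects.

We claim that one iteration of either algorithm maps a trapped classification to a trapped classification.

Every local class used below has at least $\epsilon N/2$ members. By (A.1), its mean noise is $o(1)$ in norm, and the discarded subjects also contribute $o(1)$. The parameter step therefore gives the following values, up to $O(\tau^4)$.

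- *Tier 1.* By (T2) and (T5), labels beginning with $00$ and $11$ have fitted pairs $(0,0)$ and $(1,1)$. By (T4), labels beginning with $10$ have $(0,1/2)$, and those beginning with $01$ have $(1/2,0)$.
- *Tier 2.* By (T5), all local classes are large. By (T1), the fitted values are $\beta_3$ and $\beta_4$.
- *Tier 3, when $\beta_1=1$.* The local class $(\beta_1,\beta_5)=(1,0)$ is large by (T3) and (T4). The local class $(1,1)$ is large by (T2), (T3) and (T5). By (T3), the fitted value is $\beta_5$.

These values agree with (2) wherever it applies, so they hold for both algorithms. By (D.1), every typical subject next receives

$$(\beta_1,\beta_2,\beta_3,\beta_4)=(\alpha_2,\alpha_1,\alpha_3,\alpha_4),\qquad\text{with }\beta_5=\alpha_1\text{ if }\beta_1=1.$$

This satisfies (T1)–(T5) and proves the claim. No parameter of an empty class was used, apart from its lying in $[0,1]$.

**Step 3.** Call a random start *balanced* if $|N_{\alpha,\beta}-Np_\alpha/M|\le\tau^4N$ for all $\alpha$ and $\beta$. By Hoeffding's inequality, a start is unbalanced with probability at most $2M^2e^{-2\tau^8N}$. With $c=\tau^8$, all of $\lfloor e^{cN}\rfloor$ starts are balanced with probability tending to one.

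After a balanced start, each local class has at least $N/(2M)$ members, and its composition is within $O(\tau^4)$ of that of the sample. By (A.1), the free parameters of the original algorithm are then within $O(\tau^4)$, in norm, of the nominal item means. These means are $1/4$ in tier 1 and $1/2$ in tiers 2 and 3.

The fitted pair in tier 1 is $(0,0)$, $(1/4,1/4)$ or $(1,1)$ according as $\beta_1+\beta_2$ equals $0$, $1$ or $2$. For a profile with $\alpha_1\ne\alpha_2$, the three costs are $1/4$, $1/8$ and $5/4$. Minimizing $C_1$ therefore gives $\beta_1+\beta_2=\alpha_1+\alpha_2$ for every profile, which implies (T2).

The next two costs are

$$C_2=\Big(\alpha_3-\frac{\beta_1+\beta_3}2\Big)^2+\Big(\alpha_4-\frac{\beta_2+\beta_4}2\Big)^2,\qquad C_3=\Big(\alpha_1-\frac{\beta_1+\beta_5}2\Big)^2 .$$

Whatever $\beta_1$ and $\beta_2$ are, $C_2$ is uniquely minimized by $\beta_3=\alpha_3$ and $\beta_4=\alpha_4$. This is (T1). The remaining cost is

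$$C_2=\tfrac14\{(\alpha_3-\beta_1)^2+(\alpha_4-\beta_2)^2\},$$

which gives (T4). Minimizing $C_3$ gives $\beta_5=\alpha_1$, and hence (T3).

Finally, the five profiles

$$00000,\quad11001,\quad01110,\quad10111,\quad11111\tag{D.2}$$

receive their own labels. For $01110$ and $10111$, the tie in $C_2$ is resolved by $C_3$. This gives (T5), so $A^{(1)}$ is trapped.

**Step 4.** The DINA-based NPC start is a classification step with the ideal responses as parameters. Its tier 1 pair is $(1,1)$ if $\beta_1=\beta_2=1$, and $(0,0)$ otherwise. Minimizing $C_1$ requires exactly that $\beta_1\beta_2=\alpha_1\alpha_2$. The other costs are

$$C_2=(\alpha_3-\beta_1\beta_3)^2+(\alpha_4-\beta_2\beta_4)^2,\qquad C_3=(\alpha_1-\beta_1\beta_5)^2,\qquad C_4=\sum_k(\alpha_k-\beta_k)^2 .$$

Replacing a wrong $\beta_3$ or $\beta_4$ by its true value lowers $C_4$ and increases no other cost. This proves (T1), and leaves

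$$C_2=\alpha_3(1-\beta_1)+\alpha_4(1-\beta_2).$$

Together with $\beta_1\beta_2=\alpha_1\alpha_2$, this gives (T4). Minimizing $C_3$ gives (T3).

If $\beta_1=\beta_2=0$ and $\alpha_1\ne\alpha_2$, replacing $(\beta_1,\beta_2)$ by $(\alpha_1,\alpha_2)$ lowers $C_4$ and increases no other cost. With the tier 1 condition, this proves (T2).

For each profile in (D.2), its own label minimizes $C_1$, minimizes $C_2$ subject to that, and has $C_3=C_4=0$. Thus (T5) holds, and the NPC start is trapped.

**Step 5.** In a trapped classification, (T4) shows that all but $o(N)$ subjects with profiles $0110*$ and $1001*$ are misclassified. Hence

$$\mathrm{err}\ge1-4\tau^4-o(1).$$

By (T1), (T3) and (T4), the profiles $01100$ and $01101$ both receive the label $10100$, apart from $o(N)$ subjects. Hence

$$\mathrm{err}_*\ge\tfrac14-\tau^4-o(1).$$

Taking $\tau$ small proves (b) and (c).

For the converse, fix the data and a global minimizer. The probability that none of $NM^N$ random starts equals it is $(1-M^{-N})^{NM^N}\le e^{-N}$. The loss does not increase along a run, so otherwise the best output is a global minimizer. $\square$
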